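# Minimax Cost of Model-free Estimation of Multi-step Bellman Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulator calls are needed to estimate the $J$-step Bellman optimality operator when the cost may not depend on the number of states. This operator is the target of multi-step average-reward Q-learning, with or without options, and of Monte Carlo planning. *We determine the minimax cost: with $A$ options per state, root mean square error $\varepsilon$ takes*

$$\varepsilon^{-2}\Big[\Theta\Big(A\big(1+\tfrac{\log(1/\varepsilon)}{J}\big)\Big)\Big]^{J-1}$$

*calls, with universal constants.* First, we design an estimator that pays one logarithm per nested maximum, where multilevel Monte Carlo pays two. Then, we prove that every adaptive estimator must pay these logarithms. The same bounds give the optimal trade-off between bias and cost, and rule out unbiased estimators with bounded variance and cost. Finally, we show that the polynomial exponent of discounted planning exceeds $2$ for every discount factor $\gamma$. It equals $2+\Theta(A\gamma^2)$ as $\gamma\to0$, and $(1+o(1))\log A/\log(1/\gamma)$ as $A\to\infty$.

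## 1 INTRODUCTION

In Reinforcement Learning (RL), value estimates are improved by the Bellman optimality operator $H$, which takes an expectation over the next state and a maximum over the next decision. Many methods need $J$ such backups at once. Monte Carlo planners evaluate $H^J$ at the current state (Kearns et al., 2002). In average-reward RL, $H^J$ can be a contraction when $H$ is not. Several finite-time analyses of Q-learning therefore rest on a stochastic estimate of $H^J$ (Zhang et al., 2021; Chen et al., 2025; Naskar et al., 2026).

**Example 1 (Stop or continue).** An agent moves to a random state $s'$. There it may stop and receive $1/2$, or continue and receive a reward with unknown mean $\mu(s')$. The two-step value is $\mathbb E\max\{1/2,\mu(s')\}$. Replacing $\mu(s')$ by an average of $n$ samples creates a bias of order $n^{-1/2}$ near a tie. If states rarely repeat, this approach needs $\varepsilon^{-2}$ states with $\varepsilon^{-2}$ samples each.

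Saha et al. (2026) extended the above analyses to options (Sutton et al., 1999). They observed that the estimator used in those analyses, a rollout that is greedy for $Q$, does not have mean $H^JQ$. They repaired it by steering the rollouts with an empirical transition model, at a price that grows with the number of states. This leaves open what is possible without a model.

**Our Contributions.** We answer the following question.

> *How many simulator calls does it take to estimate $H^JQ$, to a given bias or a given error, when the number of states is unrestricted?*

1. We construct an estimator with bias $b$, variance at most one, and expected cost $[O(A(1+\log(1/b)/J))]^{J-1}$. It stores no model and needs no assumption on action gaps.
2. We prove a matching lower bound for all adaptive estimators (Theorem 4.1). To our knowledge, no earlier lower bound for a fixed horizon grows faster than $\varepsilon^{-2}$.
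3. We show that the unbiased estimator assumed in earlier analyses cannot have bounded variance and cost, even on three states (Corollary 4.2).
4. We bound the exponent of discounted planning from both sides (Theorem 5.1). In particular, no amount of discounting restores the Monte Carlo rate $\varepsilon^{-2}$.

Table 1 compares the bounds. Appendix A discusses related work and the origin of the tools we use.

**Table 1:** Calls needed for error $\varepsilon$, for fixed $J$ and $A$, without gap assumptions.

| Method | Cost |
|---|---|
| Sparse sampling (Kearns et al., 2002) | $\widetilde O(\varepsilon^{-2J})$ |
| Randomised multilevel, mean absolute error (Syed and Wang, 2023) | $O(\varepsilon^{-2-\delta})$ for every $\delta>0$ |
| Multilevel Monte Carlo (Giles, 2008), applied at every depth | $O(\varepsilon^{-2}\log^{2(J-1)}(1/\varepsilon))$ |
| **Minimax cost (Theorem 4.1)** | $\Theta(\varepsilon^{-2}\log^{J-1}(1/\varepsilon))$ |

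## 2 A PRIMER ON MULTI-STEP BELLMAN ESTIMATION

**MDPs and the simulator.** We consider a finite Markov Decision Process (MDP) in which each state $s$ has a nonempty set $\mathcal O(s)$ of options. Primitive actions are a special case. A simulator call at $x=(s,o)$ returns an independent draw of the reward $R$ and the next state $s'$. For a discount factor $\gamma\in(0,1]$, define

$$(HQ)(x)\triangleq\mathbb E\Big[R+\gamma\max_{o'\in\mathcal O(s')}Q(s',o')\,\Big|\,x\Big].\tag{1}$$

Average-reward Q-learning uses $\gamma=1$.

**Assumption 1.** For every $s$ and $x$, we have $|\mathcal O(s)|\le A$, $\mathbb E[R^2\mid x]\le1$ and $|Q(x)|\le1$.

**Option Bellman operators.** The unnormalised inter-option operator of Saha et al. (2026) has the form (1). Their second-moment bound on holding times gives Assumption 1 after rescaling. Their intra-option operator also has the form (1). To see this, include the running option and its termination flag in the next state, and offer only the running option until it terminates.

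**Goal.** An estimator knows $Q$, $J$, the states and the option sets. It may randomise, and may adaptively call the simulator at any pair. Its *cost* is its expected number of calls, in the worst case over all instances satisfying Assumption 1, with any number of states. For $\gamma=1$, we define:

- $W(J,A,b)$, the least cost of estimating $(H^JQ)(x)$ with absolute bias at most $b$ and variance at most $1$ on every instance;
- $N(J,A,\varepsilon)$, the least cost of achieving root mean square error at most $\varepsilon$ on every instance.

Averaging independent copies gives

$$N(J,A,2b)\le\lceil b^{-2}\rceil\,W(J,A,b).\tag{2}$$

Throughout, $c$ and $C$ denote positive universal constants that may change between lines, and $\|X\|_2\triangleq(\mathbb EX^2)^{1/2}$.

## 3 ALGORITHM DESIGN: ELIMINATION WITH RANDOM TRUNCATION

We first estimate a single maximum, and then apply this routine recursively.

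### 3.1 Estimating a maximum

Consider $A$ arms with unknown values $\mu_a\in[-2,2]$, and let $\mu^*\triangleq\max_a\mu_a$. Fix an integer $L\ge1$ and set $\sigma_l\triangleq2^{-l}$.

**Assumption 2 (Graded samples).** For each $l\in\{1,\dots,L\}$, independent *level-$l$ samples* of every arm $a$ are available. They have variance at most $1$, mean within $\sigma_l$ of $\mu_a$, and expected cost at most $w_l$, where $w_1\le\dots\le w_L$. Level-$L$ samples have mean exactly $\mu_a$.

We use two subroutines. Both draw fresh level-$l$ samples.

**Leader$(\mathcal A,l)$** runs a knockout tournament on the set $\mathcal A$. In round $r=0,1,\dots$, it pairs the remaining arms, with one bye if necessary. It draws $\lceil4^l(3/2)^r\rceil$ samples of each paired arm, and the larger sample mean advances. It returns the winner.

**Test$(a,a',l)$** collects votes. Each vote draws $4^l$ samples of both arms. The vote is $+1$ if the sample mean of $a'$ exceeds that of $a$ by more than $400\sigma_l$, and $-1$ otherwise. The test *keeps* $a$ as soon as a vote makes the running sum nonpositive. It *removes* $a$ if this has not happened after $L-l$ votes.

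**Algorithm 1 (Maximum).**

1. Let $\mathcal A_0$ contain all arms, and set $n_0=A$ and $u_0=1$. Draw $U$ uniformly from $(0,1)$. Let $Z$ be a level-$L$ sample of a uniformly random arm.
2. For $l=1,\dots,L$:
   - (a) Set $u_l=u_{l-1}+4^l\sqrt{n_{l-1}/A}$. If $U>1/u_l$, return $Z$.
   - (b) Let $a_l=\text{Leader}(\mathcal A_{l-1},l)$. If $l<L$, let $\mathcal A_l$ consist of $a_l$ and the other arms $a\in\mathcal A_{l-1}$ kept by $\text{Test}(a,a_l,l)$. If $l=L$, let $\mathcal A_L=\{a_L\}$. Set $n_l=|\mathcal A_l|$ and $d_l=n_{l-1}-n_l$.
   - (c) If $d_l>0$, average $d_l\lceil u_l\rceil$ independent copies of $Y-Y'$. Here $Y$ and $Y'$ are independent level-$L$ samples of uniformly random arms of $\mathcal A_l$ and $\mathcal A_{l-1}\setminus\mathcal A_l$, respectively. Add $u_ld_l/n_{l-1}$ times this average to $Z$.
3. Return $Z$.

**Proposition 3.1.** *Under Assumption 2, Algorithm 1 satisfies*

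$$|\mathbb EZ-\mu^*|\le13\cdot2^{-L},\qquad\mathbb EZ^2\le C_0,\qquad\mathbb E[\mathrm{cost}]\le C_0A\sum_{l=1}^Lw_l,$$

*where $C_0$ is a universal integer.*

### 3.2 The $J$-step estimator

Rescale the rewards and $Q$ so that $\|H^jQ\|_\infty\le1$ for all $j\le J$. Fix a parameter $p>2$.

**Algorithm 2 ($\mathrm{Est}(j,b,x)$).** If $j=0$, return $Q(x)$. If $j\ge1$ and $b\ge1$, return $0$. Otherwise, set

$$\beta=\frac{b}{\gamma(1+1/p)},\qquad L=\min\{l\ge1:13\cdot2^{-l}\le\beta/p\},\qquad\beta_l=\max\{\beta,2^{-l-1}\},$$

and return the average of $2+2C_0$ independent copies of the following output.

1. Call the simulator at $x$ to obtain $(R,s')$.
2. With probability $1-\gamma^2$, output $R$.
3. Otherwise, run Algorithm 1 on the arms $\mathcal O(s')$, using $\mathrm{Est}(j-1,\beta_l,(s',o'))$ as a level-$l$ sample of $o'$. Output $R+Z/\gamma$.

**Proposition 3.2.** *Let $\varphi(p)\triangleq1/(p-2)+\log p$. As an estimator of $(H^jQ)(x)$, $\mathrm{Est}(j,b,x)$ has absolute bias at most $b$ and variance at most $1$. Its expected cost is at most $k_jb^{-(p-2)}$, where*

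$$k_0=0,\qquad k_j=C_1\big(1+A\gamma^p\varphi(p)\,k_{j-1}\big),\tag{3}$$

*and $C_1\ge1$ is universal.*

Both proofs are in Appendix B. Algorithm 2 calls the simulator only at states it has already reached.

## 4 COMPLEXITY ANALYSIS

We now show that Algorithm 2 is optimal up to a universal constant factor per backup. Write

$$\Phi(t)\triangleq A\Big(1+\frac{\log(1/t)}{J}\Big).$$

**Theorem 4.1 (Minimax cost).** *For all $J\ge2$, $A\ge2$ and $b,\varepsilon\in(0,1/80]$,*

$$\big(c\,\Phi(b)\big)^{J-1}\le W(J,A,b)\le\big(C\,\Phi(b)\big)^{J-1},$$

$$\frac{\big(c\,\Phi(\varepsilon)\big)^{J-1}}{\varepsilon^2}\le N(J,A,\varepsilon)\le\frac{\big(C\,\Phi(\varepsilon)\big)^{J-1}}{\varepsilon^2}.$$

*The lower bounds hold with rewards in $[0,1]$, with $Q=0$, and with known transition probabilities.*

For $A=2$, fixed $J$ and small $\varepsilon$, the hard instances are optimal stopping problems. Thus, the problem in Example 1 has minimax cost $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$. The first logarithm is present even on small state spaces.

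**Corollary 4.2 (Price of removing the bias).**

1. *Let $A\ge2$ and $b\le1/80$. Estimating the largest mean of $A$ distributions on $[0,1]$, with absolute bias at most $b$ and variance at most $1$, takes $\Theta(A\log(1/b))$ expected samples in the worst case.*
2. *For $J\ge2$, no unbiased estimator of $H^J$ has uniformly bounded variance and expected cost, even over MDPs with three states and at most two options per state.*

**Proof sketch.** Multilevel Monte Carlo telescopes over $L\approx\log(1/b)$ scales. Each scale adds a constant to both the cost and the variance, so their product is of order $L^2$. We remove one of these factors and show that the other is necessary.

1. **Telescoping over survivors.** We telescope the mean value of the surviving arms. An increment is exactly zero unless an arm is removed. Hence, each arm contributes variance mainly at the scale of its own gap.
2. **Making removals reliable.** Keeping a nearly tied arm takes $O(1)$ votes on average. Removing an arm takes $L-l$ votes, but happens only once.
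3. **Hiding the value across scales.** For the lower bound, almost all options are tied. A few deviate by $\pm\sigma$, for one of $K$ dyadic scales $\sigma$. The parameter of a node changes the frequencies of these deviations among its children.
4. **Contracting the information.** The two signs cancel to first order in the likelihood, but not in the maximum. Each backup therefore divides the Fisher information per call by order $AK$, and loses only a constant factor in value.
5. **Sharing the scales.** Different depths use disjoint ranges of scales, which allows $K\approx\log(1/\varepsilon)/J$.

Appendices B–D give the full arguments.

## 5 DISCOUNTED PLANNING

For $\gamma<1$, let $Q^*$ be the fixed point of $H$. Let $N_\gamma(A,\varepsilon)$ be the least cost of estimating $Q^*(x)$ with root mean square error $\varepsilon$. Define the *planning exponent*

$$p^*(A,\gamma)\triangleq\limsup_{\varepsilon\to0}\frac{\log N_\gamma(A,\varepsilon)}{\log(1/\varepsilon)}.$$

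**Theorem 5.1 (Planning exponent).** *Let $A\ge2$, $\gamma\in(0,1)$ and $p>2$.*

1. *If $A\gamma^p\max\{1,c/(p-2)\}\ge1$, then $p^*\ge p$.*
2. *If $CA\gamma^p\big(1/(p-2)+\log p\big)\le1$, then $p^*\le p$.*

*In particular, $2<p^*<\infty$. For fixed $A$, $p^*=2+\Theta(A\gamma^2)$ as $\gamma\to0$. For fixed $\gamma$, $p^*=(1+o(1))\log A/\log(1/\gamma)$ as $A\to\infty$.*

**Comparison with open-loop planning.** When the planner commits to an action sequence, the exponent is $\max\{2,\log A/\log(1/\gamma)\}$ (Bubeck and Munos, 2010). This equals $2$ whenever $A\gamma^2\le1$. Theorem 5.1 shows that closed-loop planning has no such regime. The logarithms accumulate over the depths into a power of $1/\varepsilon$.

## 6 DISCUSSIONS

We determine the cost of estimating $H^J$ on arbitrarily large state spaces, jointly in the horizon, the number of options and the accuracy. The result explains why Saha et al. (2026) had to analyse biased updates: an unbiased estimator with bounded variance and cost does not exist.

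Our constants are large, and we make no claim about practical performance. On small state spaces, reusing samples through a model can be much cheaper than Algorithm 2. The gap between $c^{J-1}$ and $C^{J-1}$ remains open, as does the exact value of $p^*(A,\gamma)$.

# APPENDIX

## OVERVIEW OF THE APPENDIX

- **Appendix A** reviews related work.
- **Appendix B** proves Propositions 3.1 and 3.2.
- **Appendix C** constructs the hard instances and proves the lower bound.
- **Appendix D** derives Theorem 4.1, Corollary 4.2 and Theorem 5.1.

## A ADDITIONAL RELATED WORK

**Monte Carlo planning.** Kearns et al. (2002) gave a planner whose cost is independent of the number of states, together with a lower bound exponential in the horizon. Grill et al. (2016) used elimination to obtain instance-dependent bounds. Beck et al. (2023) obtained polynomial cost for discounted Bellman equations through a multilevel recursion. Thus, the finiteness of $p^*$ is not new. Recent tabular results (Kar et al., 2026; Zurek and Chen, 2026) avoid estimating $H^J$, and their costs grow with the number of states.

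**Nested expectations.** For one nested maximum, Giles and Goda (2019) reach cost $O(\varepsilon^{-2})$ under a condition that makes near-ties rare. Zhou et al. (2023) treat optimal stopping under a similar condition. Without it, Syed and Wang (2023) give unbiased estimators with finite moments of order below two. Sun et al. (2026) derandomise this construction. Corollary 4.2 shows that a uniform second-moment bound is unattainable at bounded cost. Qualitative obstructions to unbiased estimation of a maximum are classical (Blumenthal and Cohen, 1968; Hirano and Porter, 2012).

**Borrowed tools.** Randomly truncated telescoping sums come from Rhee and Glynn (2015) and Blanchet and Glynn (2015). We also use arm elimination (Even-Dar et al., 2006), tournaments with lengthening matches (Feige et al., 1994), and adaptive inner sampling (Broadie et al., 2011). Priors with matching moments are standard for nonsmooth functionals (Cai and Low, 2011), and Wang et al. (2022) prove lower bounds for adaptively sampled random arms. Our new steps are the variance and cost bounds for telescoping over survivors, and the information contraction of Lemma C.2.

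## B ANALYSIS OF THE ESTIMATORS

For the analysis, carry out step (b) of Algorithm 1 at all $L$ levels, independently of $U$. We call the result the *path*. The algorithm reveals an initial segment of it. Define

$$\Delta_a\triangleq\mu^*-\mu_a,\qquad B_l\triangleq\max_{a\in\mathcal A_l}\mu_a,\qquad M_l\triangleq\frac1{n_l}\sum_{a\in\mathcal A_l}\mu_a,\qquad\Gamma\triangleq\mu^*-M_L.$$

The sequence $B_l$ is nonincreasing and $B_L=M_L$. Hence, $\mu^*-B_l\le\Gamma$ for every $l$.

### B.1 The elimination path

**Lemma B.1 (Subroutines).** *Conditionally on everything before each call, the following hold.*

1. *$\mathrm{Leader}(\mathcal A_{l-1},l)$ draws at most $16\,n_{l-1}4^l$ samples, and $\|B_{l-1}-\mu_{a_l}\|_2\le10\sigma_l$.*
2. *If $\mu_{a'}-\mu_a\le\sigma_l$, then $\mathrm{Test}(a,a',l)$ uses at most $2$ votes in expectation. It removes $a$ with probability at most $128^{-(L-l)}$.*
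3. *If $\mu_{a'}-\mu_a\ge800\sigma_l$, the test keeps $a$ with probability at most $1/127$.*

*Proof.* If round $r$ is played, it has at most $2n_{l-1}2^{-r}$ arms. Each is sampled at most $2\cdot4^l(3/2)^r$ times. Summing over $r$ gives the sample count.

Consider the largest level-$l$ mean among the remaining arms. In round $r$, it drops by at most the absolute estimation error in the match of an arm attaining it. That error has $L^2$ norm at most $\sqrt2\,\sigma_l(2/3)^{r/2}$. These norms sum to less than $8\sigma_l$. Passing from level-$l$ means to the values $\mu_a$ adds at most $2\sigma_l$.

The difference of sample means in a vote has variance at most $2\sigma_l^2$, and mean within $2\sigma_l$ of $\mu_{a'}-\mu_a$. Call the vote $+1$ wrong in case 2, and the vote $-1$ wrong in case 3. By Chebyshev's inequality, a vote is wrong with probability at most $2/397^2<2^{-16}$. Hence, at least half of the first $t$ votes are wrong with probability at most $2^t2^{-8t}=128^{-t}$.

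In case 2, a positive sum after $t$ votes requires this event. In case 3, a nonpositive sum requires it. Taking $t=L-l$ bounds the removal probability, and summing over $t$ gives the other two claims. ∎

**Lemma B.2 (Final loss).** $\|\Gamma\|_2\le13\sigma_L$.

*Proof.* Let $l<L$, and fix a best arm of $\mathcal A_{l-1}$. The difference $B_{l-1}-B_l$ vanishes unless this arm is removed. It is always at most $B_{l-1}-\mu_{a_l}$, because the leader survives. Conditioning on the leader and using Lemma B.1 gives

$$\|B_{l-1}-B_l\|_2\le10\sigma_l\,128^{-(L-l)/2}=10\sigma_L\,32^{-(L-l)/2}.$$

By Lemma B.1(1), this also holds for $l=L$. Now sum over $l$, using $\Gamma=\sum_l(B_{l-1}-B_l)$. ∎

We classify the pairs $(a,l)$ with $a\in\mathcal A_{l-1}$ and $1\le l\le L$. Such a pair is:

- *early* if $\Delta_a\le\sigma_l$;
- *late* if $\Delta_a>\sigma_l$ and $\mu^*-B_{l-1}<\Delta_a/2$;
- *spoilt* otherwise, in which case $\sigma_l<\Delta_a\le2\Gamma$.

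Let $T_a$ count the late pairs of arm $a$. Let $n(a)$ be the value of $n_{l-1}$ at the last $l\le L$ with $a\in\mathcal A_{l-1}$.

**Lemma B.3 (Late removals).** *The following bounds hold:*

$$\sum_{l:\,a\in\mathcal A_{l-1}}4^l\Delta_a^2\le C\big(4^{T_a}+4^L\Gamma^2\big)\quad\text{for every }a,\tag{4}$$

$$\sum_an(a)^{-1/2}\le2\sqrt A,\qquad\mathbb E\sum_a4^{T_a}n(a)^{-1/2}\le C\sqrt A.\tag{5}$$

*Proof.* If $\Delta_a=0$, then $T_a=0$ and (4) is trivial. Otherwise, let $l_a\triangleq\min\{l\ge1:\sigma_l<\Delta_a\}$. Since $\Delta_a\le4$, we have $\Delta_a\le8\sigma_{l_a}$. By monotonicity of $\mathcal A_l$ and $B_l$, the late levels are $l_a,\dots,l_a+T_a-1$. The early, late and spoilt levels therefore contribute at most $4/3$, $22\cdot4^{T_a}$ and $6\cdot4^L\Gamma^2$, respectively. This proves (4).

Whether a level is late is known before it starts. At the $i$-th late level,

$$B_{l-1}-\mu_a>\Delta_a/2>2^{i-2}\sigma_l,$$

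which exceeds $1800\sigma_l$ for $i\ge13$. By Lemma B.1(1), the leader is within $1000\sigma_l$ of $B_{l-1}$ except with probability $10^{-4}$. By Lemma B.1(3), arm $a$ then reaches another level with probability at most $10^{-4}+1/127<1/100$. Thus, $\mathbb P(T_a\ge13+i)\le100^{-i}$ and $\mathbb E\,64^{T_a}\le C$.

The sets $\mathcal A_l$ are nested, so at most $t$ arms have $n(a)\le t$. Hence,

$$\sum_an(a)^{-1/2}\le2\sqrt A,\qquad\sum_an(a)^{-3/4}\le4A^{1/4}.$$

Hölder's inequality now gives

$$\mathbb E\sum_a4^{T_a}n(a)^{-1/2}\le\Big(\sum_a\mathbb E\,64^{T_a}\Big)^{1/3}\big(4A^{1/4}\big)^{2/3}\le C\sqrt A.\qquad∎$$

### B.2 Proof of Proposition 3.1

**Bias.** Condition on the path. The initial value of $Z$ has mean $M_0$. The average in step (c), multiplied by $d_l/n_{l-1}$, has mean $M_l-M_{l-1}$. Writing $\chi_l\triangleq u_l\mathbf 1\{U\le1/u_l\}$, we obtain

$$\mathbb E[Z\mid\text{path},U]=M_0+\sum_{l=1}^L\chi_l(M_l-M_{l-1}).\tag{6}$$

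Each $\chi_l$ has conditional mean $1$, so $\mathbb E[Z\mid\text{path}]=M_L$. Lemma B.2 gives the bias bound.

**Second moment.** A level-$L$ sample has second moment at most $5$. Hence, the sampling noise contributes at most

$$5+\sum_{l:\,d_l>0}\frac1{u_l}\Big(\frac{u_ld_l}{n_{l-1}}\Big)^2\frac{10}{d_lu_l}\le5+10\sum_l\Big(\frac1{n_l}-\frac1{n_{l-1}}\Big)\le15$$

to $\mathrm{Var}(Z\mid\text{path})$. The remaining contribution is the variance of (6) over $U$. Since $\mathrm{Cov}(\chi_k,\chi_l\mid\text{path})=u_{\min(k,l)}-1$, it equals

$$\sum_{l=1}^L(u_l-u_{l-1})(M_L-M_{l-1})^2.\tag{7}$$

Both $M_L$ and $M_{l-1}$ are at most $\mu^*$. By Jensen's inequality,

$$(M_L-M_{l-1})^2\le\Gamma^2+\frac1{n_{l-1}}\sum_{a\in\mathcal A_{l-1}}\Delta_a^2.$$

Therefore, (7) is at most

$$\frac43\,4^L\Gamma^2+\sum_a\frac1{\sqrt{A\,n(a)}}\sum_{l:\,a\in\mathcal A_{l-1}}4^l\Delta_a^2.$$

By (4), (5) and Lemma B.2, its expectation is at most $C$. As $|M_L|\le2$, we conclude that $\mathbb EZ^2\le C$.

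**Cost.** The decision to draw a sample is made before that sample is seen. We may therefore charge $w_l$ for each level-$l$ sample. Let $w\triangleq\sum_lw_l$.

Level $l$ is executed with probability $1/u_l$, and $u_l$ is determined by the earlier levels. Step 1 and all steps (c) cost at most

$$w_L+\mathbb E\sum_l\frac{2d_l\lceil u_l\rceil}{u_l}\,w_L\le(1+4A)w.$$

For step (b), a test on an early pair uses at most two votes in expectation, and any test uses at most $L-l$. Also, $1/u_l\le4^{-l}\sqrt{A/n_{l-1}}$. By Lemma B.1, all steps (b) cost at most

$$20Aw+2\,\mathbb E\sum_{(a,l)\text{ late or spoilt}}(L-l)\,w_l\sqrt{A/n_{l-1}}.$$

Monotonicity of $w_l$ gives $(L-l)w_l\le w$. Hence, by (5), the late pairs contribute at most

$$2w\sqrt A\;\mathbb E\sum_aT_a\,n(a)^{-1/2}\le CAw.$$

A spoilt pair at level $l$ requires $\Gamma>\sigma_l/2$. By Lemma B.2, this has probability at most $C4^{l-L}$. There are at most $n_{l-1}$ such pairs, so the spoilt pairs contribute at most

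$$CA\sum_l(L-l)4^{l-L}w_l\le CAw.\qquad∎$$

### B.3 Proof of Proposition 3.2

We use induction on $j$. The cases $j=0$ and $b\ge1$ are immediate. Write $\kappa\triangleq p-2$, and condition on $s'$.

Let $\mu_{o'}$ be the mean of $\mathrm{Est}(j-1,\beta,(s',o'))$. It lies within $\min\{\beta,1\}$ of $(H^{j-1}Q)(s',o')$, so $|\mu_{o'}|\le2$. If $\beta_l=\beta$, a level-$l$ sample has mean exactly $\mu_{o'}$. This includes $l=L$. Otherwise, its mean is within $\beta_l+\beta\le\sigma_l$ of $\mu_{o'}$. Thus, Assumption 2 holds with $w_l=k_{j-1}\beta_l^{-\kappa}$.

Each copy has mean $\mathbb ER+\gamma\mathbb EZ$. By Proposition 3.1, its bias is at most $\gamma(\beta+\beta/p)=b$. Its second moment is at most $2+2C_0$, so the average has variance at most $1$.

The levels with $\beta_l>\beta$ contribute a geometric series to $\sum_lw_l$. By minimality of $L$, at most $1+\log_2(52p)$ levels have $\beta_l=\beta$. Using $(1+1/p)^\kappa\le e$, we obtain

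$$\sum_lw_l\le k_{j-1}\beta^{-\kappa}\Big(\frac1{1-2^{-\kappa}}+1+\log_2(52p)\Big)\le C\varphi(p)\,\gamma^\kappa k_{j-1}b^{-\kappa}.$$

Each copy makes one direct call and runs Algorithm 1 with probability $\gamma^2$. Since $b^{-\kappa}\ge1$, this gives (3). ∎

## C LOWER BOUND FOR ADAPTIVE ESTIMATORS

### C.1 The hard instances

Fix an integer $K\ge1$, and define

$$q\triangleq\frac1{8K(A-1)},\qquad r_j\triangleq2^{-(j-1)K-1},\qquad\Sigma_j\triangleq\{r_{j-1}2^{-i}:0\le i<K\}\quad(j\ge2).$$

Thus, $\max\Sigma_j=r_{j-1}$ and $\min\Sigma_j=2r_j$. For $|\theta|\le r_j$, define a probability law $\nu_j^\theta$ by

$$\nu_j^\theta(\sigma)=\nu_j^\theta(-\sigma)=q\,(1+\theta/\sigma),\qquad\sigma\in\Sigma_j,$$

with the remaining mass at $0$. The mass away from $0$ is at most $3/(8(A-1))$, and $\nu_j^0(0)\ge3/4$.

A *node* is a state-option pair. A random node of height $j$, with hidden parameter $|\theta|\le r_j$, is defined recursively.

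- A node of height $1$ is a *coin*. It pays a Bernoulli reward with mean $(1+\theta)/2$ and ends the process.
- A node of height $j\ge2$ pays $0$ and moves uniformly to one of $m$ new states. Each of these states has a stopping option, which pays $v_{j-1}(0)$ and ends the process. Its other $A-1$ options are nodes of height $j-1$, called *children*. All children are generated independently, with parameters drawn from $\nu_j^\theta$.

Ending the process means entering an absorbing state with reward $0$. The functions $v_j$ take values in $[0,1]$ and are given by $v_1(\theta)\triangleq(1+\theta)/2$ and

$$v_j(\theta)\triangleq\gamma\,\mathbb E\max\{v_{j-1}(0),v_{j-1}(\theta_1),\dots,v_{j-1}(\theta_{A-1})\},\qquad\theta_i\overset{\text{iid}}{\sim}\nu_j^\theta.$$

We take a root $x$ of height $J$. Every realisation is a finite MDP, and realisations differ only in the means of the coins. Hence, we count only calls to coins. The value of the root is $(H^J0)(x)$, which also equals $Q^*(x)$ when $\gamma<1$.

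Let $e_j$ be the largest $L^2$ distance, over $\theta$, between the realised value of a height-$j$ node and $v_j(\theta)$. The maximum is Lipschitz and the $m$ states are independent. Hence, $e_1=0$ and $e_j\le(A-1)e_{j-1}+m^{-1/2}$. Given a target error $\varepsilon$, we choose $m$ so that $e_J\le\varepsilon$.

**Lemma C.1 (Value gap).** *For $0\le\theta\le r_j$,*

$$v_j(\theta)-v_j(0)\ge g_j\theta,\qquad\text{where }g_j\triangleq\tfrac12(\gamma/16)^{j-1}.$$

*Proof.* The case $j=1$ is immediate. For $j\ge2$, couple $\nu_j^0$ and $\nu_j^\theta$ by moving mass $q\theta/\sigma$ from $0$ to each of $\pm\sigma$, independently for each option. The stopping option always supplies $v_{j-1}(0)$, so these changes never decrease the maximum.

Consider the event that option $i$ moves from $0$ to $+\sigma$ and all other parameters stay at $0$. It has probability at least $q\theta/(2\sigma)$. On this event, the maximum increases by at least $g_{j-1}\sigma$. These $(A-1)K$ events are disjoint. Therefore,

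$$v_j(\theta)-v_j(0)\ge\tfrac12\gamma(A-1)Kq\,g_{j-1}\theta=g_j\theta.\qquad∎$$

### C.2 Contraction of information

A *transcript* $y$ lists the coins called below a node and their outcomes. Let $\Lambda_y(\theta)$ be its likelihood when the node has parameter $\theta$, divided by its likelihood under parameter $0$. All lower parameters are integrated out. We claim that, at height $j$,

$$\Lambda_y(\theta)=\prod_i(1+\theta\xi_i),\qquad|\xi_i|\le\frac1{2r_j},\tag{8}$$

for some numbers $\xi_i=\xi_i(y)$.

For $j=1$, the $\xi_i\in\{-1,1\}$ are the signed outcomes. For $j\ge2$, write $\nu_j^\theta=\nu_j^0\cdot(1+\theta\psi)$, where

$$\psi(\pm\sigma)=\frac1\sigma,\qquad\psi(0)=-\frac{2q}{1-2Kq}\sum_{\sigma\in\Sigma_j}\frac1\sigma.$$

Then $|\psi|\le1/(2r_j)$, and $\psi$ has mean zero under $\nu_j^0$. The likelihood factorises over the children, even when the calls are adaptive. Hence, (8) holds with one factor per child $i$. Here $\xi_i$ is the posterior mean of $\psi(\theta_i)$ under $\theta=0$, and it depends only on the transcript below child $i$.

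Define $G\triangleq\sum_i\xi_i$ and $V\triangleq\sum_i\xi_i^2$. Since $z-z^2\le\log(1+z)\le z$ for $|z|\le1/2$,

$$\theta G-\theta^2V\le\log\Lambda_y(\theta)\le\theta G\qquad(|\theta|\le r_j).\tag{9}$$

Let $\mathbb E_0$ denote expectation under parameter $0$. For $j\ge2$, each $\xi_i$ is a martingale starting at $0$, and each call changes only one of them. For $j=1$, each call adds an independent fair sign. In both cases, $G$ and $G^2-V$ are martingales, and the jumps of $G$ are at most $1/r_j$.

Let $G^*$ be the running maximum of $|G|$. For any strategy with a bounded number of calls, optional stopping and Doob's inequality give

$$\mathbb E_0G=0,\qquad\mathbb E_0(G^*)^2\le4\,\mathbb E_0G^2=4\,\mathbb E_0V.\tag{10}$$

**Lemma C.2 (Information contraction).** *Consider any adaptive strategy that makes a bounded random number $n$ of calls below a height-$j$ node. Then*

$$\mathbb E_0V\le(300q)^{j-1}\,\mathbb E_0n.$$

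*Proof.* For $j=1$, we have $V=n$. Let $j\ge2$ and fix a child $i$. Condition on the strategy's random seed, and on all parameters and potential coin outcomes outside this child. These are independent of the child. The calls below the child then form a deterministic adaptive strategy, with $n_i$ calls.

Until the last step, $\Lambda$, $G$, $G^*$ and $V$ refer to the child's transcript. We write $\mathbb E'$ for expectation when the child's parameter is $0$. For $\sigma\in\Sigma_j$, set $F_\sigma\triangleq\Lambda(\sigma)+\Lambda(-\sigma)$, and define

$$D\triangleq1-2Kq+q\sum_\sigma F_\sigma,\qquad X\triangleq\sum_\sigma\frac{F_\sigma-2}{\sigma}.$$

When the child's parameter is drawn from $\nu_j^0$, its transcript has density $D$ relative to its law under $\mathbb E'$. Moreover, $\xi_i=qX/D$. Thus,

$$\mathbb E_0\xi_i^2=\mathbb E'\big[q^2X^2/D\big].\tag{11}$$

**Cancellation at fine scales.** Let $\rho\triangleq\max\{G^*,\sqrt V\}$. By (10), $\mathbb E'\rho^2\le5\,\mathbb E'V$. Every $\sigma\in\Sigma_j$ is at most $r_{j-1}$, so (9) applies to the child. If $\sigma\rho\le1$, it gives

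$$1\pm\sigma G-\sigma^2V\le\Lambda(\pm\sigma)\le1\pm\sigma G+\sigma^2G^2.$$

The linear terms cancel in $F_\sigma$, and hence $|F_\sigma-2|\le2\sigma^2\rho^2$.

For every $\sigma$, (9) also gives $0\le F_\sigma\le2\cosh(\sigma G)$. Since $2\cosh1<4$,

$$|F_\sigma-2|\le2+F_\sigma\mathbf 1\{\sigma G^*>1\}.$$

We use the first bound when $\sigma\rho\le1$, and the second otherwise. The scales are dyadic, so

$$\sum_{\sigma\rho\le1}2\sigma\rho^2\le4\rho,\qquad\sum_{\sigma\rho>1}\frac2\sigma\le4\rho.$$

Hence, $|X|\le8\rho+\sum_{\sigma G^*>1}F_\sigma/\sigma$. By the Cauchy–Schwarz inequality,

$$X^2\le128\rho^2+2\Big(\sum_\sigma F_\sigma\Big)\sum_{\sigma G^*>1}\frac{F_\sigma}{\sigma^2}.$$

Using $D\ge3/4$, $D\ge q\sum_\sigma F_\sigma$ and $q\le1/8$, we obtain

$$\frac{q^2X^2}{D}\le\frac{64}{3}\,q\rho^2+2q\sum_\sigma\frac{F_\sigma\mathbf 1\{\sigma G^*>1\}}{\sigma^2}.\tag{12}$$

**Stopping at coarse scales.** Under $\mathbb E'$, $F_\sigma$ is a martingale, being a sum of two likelihood ratios. The jumps of $\sigma G$ are at most $1$. At the first time that $\sigma|G|>1$, we therefore have $\sigma|G|\le2$ and $F_\sigma\le2\cosh2<8$. Optional stopping gives

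$$\mathbb E'\big[F_\sigma\mathbf 1\{\sigma G^*>1\}\big]\le8\,\mathbb P'(\sigma G^*>1).$$

Furthermore, $\sum_\sigma\sigma^{-2}\mathbf 1\{\sigma G^*>1\}\le\frac43(G^*)^2$. Substituting these bounds into (11) and (12) yields

$$\mathbb E_0\xi_i^2\le\frac{128}{3}\,q\,\mathbb E'\rho^2\le\frac{640}{3}\,q\,\mathbb E'V.$$

**Summing over children.** By induction, $\mathbb E'V\le(300q)^{j-2}\,\mathbb E'n_i$. Since $D\ge3/4$, we have $\mathbb E'n_i\le\frac43\mathbb E_0n_i$. As $\frac{640}{3}\cdot\frac43<300$,

$$\mathbb E_0\xi_i^2\le(300q)^{j-1}\,\mathbb E_0n_i.$$

Removing the conditioning and summing over $i$ proves the lemma. ∎

### C.3 From information to cost

**Proposition C.3.** *Let $J,A\ge2$ and $\gamma\in(0,1]$. Suppose an estimator of the root value has root mean square error at most $\varepsilon$, and makes at most $N$ expected calls to coins, on every instance.*

1. *If $K\ge1$ is an integer and $\varepsilon\le\frac1{40}(\gamma2^{-K-4})^{J-1}$, then*
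$$N\ge\frac1{800\varepsilon^2}\Big(\frac{\gamma^2K(A-1)}{9600}\Big)^{J-1}.$$
2. *If $\varepsilon\le\gamma^{J-1}/40$, then $N\ge(A\gamma^2)^{J-1}/(800\varepsilon^2)$.*

*Proof.* For part 1, compare the root parameters $0$ and $\theta\triangleq10\varepsilon/g_J$. The condition on $\varepsilon$ gives $\theta\le r_J$, and Lemma C.1 gives $v_J(\theta)-v_J(0)\ge10\varepsilon$. Under either parameter, the output is within $2\varepsilon$ of the corresponding $v_J$ in $L^2$.

Let $\mathcal E$ be the event that the estimator makes at most $25N$ calls to coins and outputs a value below the midpoint of $v_J(0)$ and $v_J(\theta)$. By Markov's inequality,

$$\mathbb P_0(\mathcal E)\ge1-\tfrac4{25}-\tfrac1{25},\qquad\mathbb P_\theta(\mathcal E)\le\tfrac4{25}.$$

This event is determined by the run truncated at $\lfloor25N\rfloor$ calls. For the truncated run, Pinsker's inequality, (9), (10) and Lemma C.2 give

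$$\tfrac12\le\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)=-\mathbb E_0\log\Lambda(\theta)\le\theta^2(300q)^{J-1}N.$$

Substituting $\theta$ and $q$ proves part 1.

Part 2 is the usual hidden-leaf argument (cf. Kearns et al., 2002; Bubeck and Munos, 2010). Take a deterministic $A$-ary tree with $A^{J-1}$ fair coins at step $J$. Some coin is called at most $N/A^{J-1}$ times in expectation. Change its mean to $(1+\theta)/2$, where $\theta\triangleq20\varepsilon\gamma^{1-J}\le1/2$. The root value increases by $10\varepsilon$. The same testing argument gives $\frac12\le\theta^2N/A^{J-1}$. ∎

## D PROOFS OF THE MAIN RESULTS

### D.1 Proof of Theorem 4.1

**Upper bound on $W$.** Here $\gamma=1$, and $\|H^jQ\|_\infty\le J+1$ for $j\le J$. Divide the rewards and $Q$ by $J+1$, and run Algorithm 2 with tolerance $b/(J+1)$. Scale back and average $(J+1)^2$ copies. By Proposition 3.2, the bias is at most $b$, the variance is at most $1$, and the cost is at most

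$$(J+1)^p\,k_J\,b^{-(p-2)}.$$

Choose $p=2+(1+\log(1/b)/J)^{-1}\le3$. Then $b^{-(p-2)}\le e^J$ and $1\le A\varphi(p)\le3\Phi(b)$. By (3), $k_J\le C_1(6C_1\Phi(b))^{J-1}$. Since $C_1(J+1)^3e^J\le C^{J-1}$ for $J\ge2$, the bound follows.

**Lower bound on $N$.** For $\varepsilon\le1/40$, let

$$K=\Big\lfloor\frac{\log_2(1/(40\varepsilon))}{J-1}\Big\rfloor-4.$$

Apply Proposition C.3(1) if $K\ge1$, and Proposition C.3(2) otherwise. In both cases, $1+\log(1/\varepsilon)/J\le C\max\{K,1\}$. Hence, $N(J,A,\varepsilon)\ge\varepsilon^{-2}(c\,\Phi(\varepsilon))^{J-1}$.

The other two bounds follow from (2), because $\Phi(b)$ and $\Phi(2b)$ differ by at most a constant factor. ∎

### D.2 Proof of Corollary 4.2

The upper bound in part 1 is Proposition 3.1 with $w_l=1$ and $L=\lceil\log_2(13/b)\rceil$.

For the lower bound, suppose an estimator of the largest mean has cost $w$. In the hard instances for $J=2$, every successor of the root is an $A$-armed problem with rewards in $[0,1]$. Draw a successor and apply the estimator to it. This estimates the root value with bias at most $b$ and variance at most $2$, using at most $w$ expected calls to coins. The average of $\lceil2/b^2\rceil$ copies has root mean square error at most $2b$. The lower bound of Appendix D.1 gives $w\ge cA\log(1/b)$.

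For part 2, take a start state that leads to a two-armed state, followed by an absorbing state. For every $J\ge2$, $(H^J0)(x)$ at the start is the larger mean. Averaging a fixed number of copies of the supposed estimator would give zero bias, variance at most $1$ and bounded cost. This contradicts part 1 as $b\to0$. ∎

### D.3 Proof of Theorem 5.1

**Lower bound.** Proposition C.3(2) with $\varepsilon=\gamma^{J-1}/40$ and $J\to\infty$ gives $p^*\ge\log A/\log(1/\gamma)$. This proves part 1 when $A\gamma^p\ge1$.

Next, apply Proposition C.3(1) with $\varepsilon=\frac1{40}(\gamma2^{-K-4})^{J-1}$ and let $J\to\infty$. For every $K\ge1$,

$$p^*\ge2+\frac{\log\big(\gamma^2K(A-1)/9600\big)}{\log(2^{K+4}/\gamma)}.$$

The right-hand side is at least $p$ if

$$\gamma^pK(A-1)/9600\ge2^{(K+4)(p-2)}.\tag{13}$$

Take $c=1/(128\cdot9600)$, and consider the remaining case $A\gamma^p<1\le cA\gamma^p/(p-2)$. Then $p<3$. With $K=\lceil1/(p-2)\rceil$, the right-hand side of (13) is at most $64$ and its left-hand side is at least $64$. This proves part 1.

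**Upper bound.** Suppose $C_1A\gamma^p\varphi(p)\le1/2$. Then (3) gives $k_j\le2C_1$ for every $j$. Multiply the rewards by $1-\gamma$ and take $Q=0$, so that $\|H^jQ\|_\infty\le1$ for all $j$.

Let $b=(1-\gamma)\varepsilon/3$, and choose $J$ with $\gamma^J\le b$. Average $\lceil b^{-2}\rceil$ copies of $\mathrm{Est}(J,b,x)$. The truncation error, the bias and the standard deviation are each at most $b$. After scaling back, the root mean square error is at most $\varepsilon$ and the cost is $O(b^{-p})$. This proves part 2.

**Consequences.** The condition in part 1 holds as $p\downarrow2$, and the condition in part 2 holds as $p\to\infty$. Thus, $2<p^*<\infty$.

For fixed $A$ and $\gamma\to0$, we have $\gamma^{O(A\gamma^2)}\to1$. For small $\gamma$, the two conditions therefore hold with $p-2=cA\gamma^2/2$ and $p-2=3CA\gamma^2$, respectively.

For fixed $\gamma$ and any $\delta>0$, part 2 holds with $p=(1+\delta)\log A/\log(1/\gamma)$ once $A$ is large. Together with $p^*\ge\log A/\log(1/\gamma)$, this gives the last claim. ∎
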